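\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\normalsize\bf The number of landmarks required for deterministic online landmark replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Landmark multidimensional scaling embeds a data point using only its distances to a few reference points, called landmarks. For a stream of data, it has been proposed to fix the number of landmarks and to replace them as new points arrive. However, it has not been known how many landmarks are needed for the embedding to remain accurate. We answer this question for deterministic algorithms that compare each new point with the current landmarks only. For $n$ points with Euclidean distances and any fixed embedding dimension, $\Theta(\varepsilon^{-2}\log^2 n)$ landmarks are necessary and sufficient for staying within a factor $1+\varepsilon$ of classical multidimensional scaling on the entire data, under a mild bound on the condition number. Our bounds also match in the embedding dimension $k$ up to a factor $\log(2k)$. The upper bound improves on the $\log^3 n$ of the merge-and-reduce method. It is obtained by making the errors at different time scales cancel. The lower bound shows that no budget independent of $n$ suffices. In fact, with $o(\log^2 n)$ landmarks, every deterministic algorithm has normalized stress tending to $1$ on some streams for which classical multidimensional scaling has normalized stress tending to $0$.
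\end{abstract}

\section{Introduction}

Many data sets are accessible only through distances between data points. Classical multidimensional scaling (MDS) converts such distances into coordinates in $\mathbb{R}^k$ \cite{borg}. It needs all the pairwise distances, which is costly for large data. Landmark MDS (LMDS) instead embeds $m$ selected points, the landmarks, and locates any other point from its $m$ distances to them \cite{desilva}. It is an instance of the Nystr\"om method \cite{platt}. When the whole data set is available, the number of landmarks needed does not depend on the number of data points, $n$. Of the order of $k/\varepsilon$ points are necessary and sufficient for spanning a subspace whose error is within a factor $1+\varepsilon$ of the optimum \cite{dv,bdm,gs}, and $O(k/\varepsilon^2)$ weighted points suffice for computing such a subspace from the selected points alone \cite{cemmp}.

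When data arrive sequentially, landmarks chosen early may cease to represent the data. Thongprayoon and Masuda therefore proposed to keep $m$ fixed and to replace landmarks online by a deterministic rule that uses distances only \cite{tm}. They observed good embeddings in experiments, but gave no guarantee relative to the MDS of the entire data. Their rule also consults the distances between all past points, which is the expense that landmarks are meant to avoid. Their work leads to the following question. If each new point is compared only with the current landmarks, how many landmarks does a deterministic rule need in order to be nearly as good as the MDS at all times?

Existing streaming methods leave this question open. Frequent Directions is deterministic and stores a number of vectors independent of $n$ \cite{liberty,gp}. However, these vectors are linear combinations of all past points, so that it needs coordinates, and its obvious adaptation to retaining original points fails \cite{gp}. Sequential sampling by ridge leverage scores needs no coordinates and incurs a single factor of $\log n$, but it is randomized \cite{clv}. To our knowledge, the best deterministic bound is $m=O(k\varepsilon^{-2}\log^3 n)$, obtained by applying the merge-and-reduce method \cite{bs,fss} to the offline construction, and no lower bound growing with $n$ has been known. The closest such lower bound that we know concerns a different task, the deterministic estimation of quantiles from comparisons, for which the dependence on the stream length is $\Theta(\log n)$ \cite{gk,cv}.

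In this article, we show that the corresponding dependence for the MDS is $\Theta(\log^2 n)$. For small $\varepsilon$, for $n$ at least a fixed power of $k/\varepsilon$, and under a mild bound on the condition number of the stream, the least budget $m$ that guarantees a factor $1+\varepsilon$ satisfies
\begin{equation}
c\,\frac{k}{\varepsilon^2}\log^2 n\;\le\; m\;\le\; C\,\frac{k\log(2k)}{\varepsilon^2}\log^2 n,
\label{eq:main}
\end{equation}
where $c,C>0$ are absolute constants. We first present an algorithm that attains the upper bound (Theorem~\ref{thm:upper} and Corollary~\ref{cor:lmds}). We then prove that a small multiple of $\log^2 n$ landmarks can lose almost all of the geometry of the data (Theorem~\ref{thm:collapse}), and we prove the lower bound in Eq.~\eqref{eq:main} (Theorem~\ref{thm:lower}).

\section{Deterministic landmark replacement algorithm}

Section~\ref{sub:model} specifies the model. Sections~\ref{sub:offline} and \ref{sub:previous} describe known procedures that we use as subroutines, and section~\ref{sub:proposed} presents the new algorithm.

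\subsection{Streams, landmarks, and summaries}\label{sub:model}

The data are points $x_1,\ldots,x_n\in\mathbb{R}^p$, where $p$ is arbitrary and the coordinates are not observable. We denote the Euclidean norm by $|\cdot|$ and the positive semidefinite order by $\preceq$.

\begin{definition}\label{def:model}
A landmark replacement algorithm with budget $m$ is a deterministic procedure that is given $n$ and starts with $L_0=\emptyset$. At time $t$, it receives $|x_t-x_j|$ for all $j\in L_{t-1}$, and it selects $L_t\subseteq L_{t-1}\cup\{t\}$ with at most $m$ elements. It may remember any numbers and perform any computation.
\end{definition}

Such an algorithm knows all the distances within $L_{t-1}\cup\{t\}$. By postponing removals until the budget is full, it can be made to replace at most one landmark per arrival.

A weighted set $\mu$ assigns weights $w_j>0$ to some of the data points. For a function $q$, we write $\mu(q)=\sum_j w_jq(x_j)$. We denote the total weight by $W$, the weighted mean by $\bar x$, and the eigenvalues of $\Sigma=\sum_jw_j(x_j-\bar x)(x_j-\bar x)^\top$ by $\lambda_1\ge\lambda_2\ge\cdots$. A $k$-flat is an affine subspace of dimension at most $k$, where $k\ge1$. We set
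\[
E(\mu)=\min_{k\text{-flat }F}\mu\bigl(\dist^2(\cdot,F)\bigr)=\sum_{i>k}\lambda_i .
\]

\begin{definition}
A test function is a function $q=\dist^2(\cdot,F)+kf^2$, where $F$ is a $k$-flat and $f$ is an affine function with $|\nabla f|\le1$. A weighted subset $\hat\mu$ of the points of $\mu$ is an $\eta$-summary of $\mu$ if $|\hat\mu(q)-\mu(q)|\le\eta\mu(q)$ for every test function $q$.
\end{definition}

Let $\lambda=E(\mu)/k$ and $Q_\mu(f)=\mu(f^2)+\lambda|\nabla f|^2$. If $|\nabla f|=1$, then $kQ_\mu(f)$ is the minimum of $\mu(q)$ over $F$. By homogeneity and continuity, an $\eta$-summary therefore satisfies
\begin{equation}
(1-\eta)Q_\mu(f)\le Q_{\hat\mu}(f)\le(1+\eta)Q_\mu(f)\quad\text{for every affine }f.
\label{eq:Q}
\end{equation}
In particular, it preserves the total weight up to a factor $1\pm\eta$.

Let $\Omega_\mu=\mathbb{R}^p$ if $\lambda>0$. If $\lambda=0$, let $\Omega_\mu$ be the affine hull of $\mu$, and regard it as the ambient space in the next formula. For $x\in\Omega_\mu$ and affine $f$, define
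\[
z_\mu(x)=\begin{bmatrix}W^{-1/2}\\(\Sigma+\lambda I)^{-1/2}(x-\bar x)\end{bmatrix},
\qquad
\phi_f=\begin{bmatrix}W^{1/2}f(\bar x)\\(\Sigma+\lambda I)^{1/2}\nabla f\end{bmatrix}.
\]
Then, $f(x)=\langle\phi_f,z_\mu(x)\rangle$ and $|\phi_f|^2=Q_\mu(f)$. We also have
\begin{equation}
|z_\mu(x)|^2=\max_{Q_\mu(f)>0}\frac{f(x)^2}{Q_\mu(f)},\qquad
\mu(z_\mu z_\mu^\top)\preceq I,\qquad
\mu(|z_\mu|^2)=1+\sum_{\lambda_i>0}\frac{\lambda_i}{\lambda_i+\lambda}\le2k+1.
\label{eq:z}
\end{equation}
The quantity $|z_\mu(x)|^2$ is an affine version of the ridge leverage score \cite{cmm}. The inner product of $z_\mu(x)$ and $z_\mu(x')$ is invariant under rigid motions. It can thus be computed from the distances among $x$, $x'$, and the points of $\mu$.

\begin{definition}
We call $x_1$ basic. We also call basic the first $2k$ later points, or fewer if there are fewer, that lie outside the affine hull of their predecessors. The stream has condition number at most $\kappa$ if each of these later points is at distance at least $\max_{i,j}|x_i-x_j|/\kappa$ from that hull.
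\end{definition}

Our algorithm is given a bound $\kappa\ge16$, which enters the budget only through $\log\log\kappa$. If the squared distances are integers not exceeding $2^B$, then the condition number is at most $2^{k(B+1)}$. This is because a squared distance to an affine hull is a ratio of two Gram determinants with half-integer entries.

\subsection{Reducing a weighted set offline}\label{sub:offline}

We use the following extension of the sparsification theorem of Batson, Spielman, and Srivastava \cite{bss}.

\begin{theorem}[Cohen, Nelson, and Woodruff \cite{cnw}]\label{thm:cnw}
Let $\sum_jy_jy_j^\top\preceq I$, $\sum_j|y_j|^2\le r$, $r\ge1$, and $0<\zeta<1$. One can deterministically find in polynomial time numbers $b_j\ge0$, of which $O(r/\zeta^2)$ are nonzero, such that $\pm\sum_j(b_j-1)y_jy_j^\top\preceq\zeta I$.
\end{theorem}

The procedure REDUCE$(\mu,\eta)$ applies this theorem with $\zeta=\eta/30$ to
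\[
y_j=\sqrt{w_j/2}\,\bigl(z_\mu(x_j),\ |z_\mu(x_j)|/\sqrt{3k}\bigr)
\]
and returns the weights $b_jw_j$. The hypotheses hold with $r=k+1$ by Eq.~\eqref{eq:z}. This is a variant of the construction in \cite{cemmp}. We verify in Corollary~\ref{cor:reduce} that it returns an $\eta$-summary.

\subsection{Previous algorithm for updating a summary online}\label{sub:previous}

Suppose that at most $G$ weighted sets arrive one after another, and let $G'=\lceil\log_2G\rceil+1$. The merge-and-reduce method \cite{bs,fss} applies REDUCE with accuracy $\eta/(2G')$ to each arriving set and assigns the result to tier $1$. Whenever two sets occupy the same tier, it reduces their sum with the same accuracy and moves the result to the next tier. Each input passes through at most $G'$ reductions. For $\eta\le1$, the sum of the stored sets is therefore an $\eta$-summary of the sum of the inputs, and it has
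\begin{equation}
O\bigl(k\eta^{-2}\log^3(2G)\bigr)
\label{eq:mr}
\end{equation}
points. One logarithm counts the tiers. The other two arise because the errors of the tiers are added in absolute value.

\subsection{Proposed algorithm for updating a summary online}\label{sub:proposed}

We make the errors of different time scales cancel. To do so, we retain some points after their weight has become zero, so that later decisions can take the resulting errors into account. A schedule determines how long each such point is retained.

We divide the stream into phases. Within a phase, a map $z$ of the form $z_\mu$ is fixed, and the points passed to Algorithm~\ref{alg:insert} satisfy $\sum_t|z(x_t)|^2\le1$. For a target accuracy $\eta\le1/3$, we set
\[
\alpha=\frac{\eta}{400},\quad a_0=\frac{\alpha}{2kn},\quad J=\lceil\log_2(1/a_0)\rceil+1,\quad
\theta=\frac{\alpha}{2J},\quad K=\left\lceil\frac{60k\ln(2k)}{\theta^2}\right\rceil .
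\]
An \emph{item} is a point $x$ with a weight $w>0$. Its \emph{mass} is $a=w|z(x)|^2$, its \emph{level} is $\lfloor\log_2(a/a_0)\rfloor$, and its \emph{projector} is $\Pi=z(x)z(x)^\top/|z(x)|^2$. It is \emph{settled} if $a\ge J/K$. We merge two unsettled items of the same level by giving the mass of both to one of them.

Each merger is a \emph{job}, whose length is the merged mass. We place the jobs on $K$ \emph{lanes}, which are copies of $[0,\infty)$, by list scheduling \cite{graham}. Counters are reused in a similar manner in algorithms for frequent items \cite{mg,metwally}. Algorithm~\ref{alg:insert} associates with job $j$ an interval $I_j$, matrices $A_j$ and $X_j$, and a number $c_j\in[0,1]$. With $(c_j^{(1)},c_j^{(2)},c_j^{(3)})=(1,-1,c_j)$, we define
\begin{equation}
Y^{(i)}_\tau=\sum_{j:\,\tau\in I_j}\frac{\theta c_j^{(i)}X_j-\theta^2A_j}{|I_j|},
\qquad
\Psi=\sum_{i=1}^3\int_0^\infty\tr\bigl(e^{Y^{(i)}_\tau}-I\bigr)\,d\tau .
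\label{eq:Psi}
\end{equation}
Traces of matrix exponentials are a standard means of derandomization \cite{wx}. The purpose of the integral over $\tau$ is that each decision only involves points that are still stored.

\begin{algorithm}
\caption{INSERT$(x)$}\label{alg:insert}
\begin{algorithmic}[1]
\State If $|z(x)|^2\ge a_0$, create an item $x$ of weight $1$.
\While{two unsettled items have the same level $\ell$}
\State Let $a,a'$ be their masses and $\Pi,\Pi'$ their projectors. Create a job $j$.
\State Choose a lane whose finishing time, $\tau_0$, is the smallest. Append $I_j=[\tau_0,\tau_0+a+a')$ to it.
\State $A_j\gets a\Pi+a'\Pi'$ and $c_j\gets(J-1-\ell)/J$
\State Choose $\Pi^*\in\{\Pi,\Pi'\}$ such that $X_j=(a+a')\Pi^*-A_j$ gives the smaller value of $\Psi$.\label{line:choice}
\State Reweight the chosen item so that its mass is $a+a'$, and delete the other item.
\EndWhile
\State Keep the points of the current items and the two points of the last job on each lane.
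\end{algorithmic}
\end{algorithm}

We denote the points of phase $g$, with unit weights, by $\nu_g$, and the weighted set that represents them by $\hat\nu_g$. Phase $0$ consists of $x_1$ alone, and $\hat\nu_0=\nu_0$. The map $z$ in phase $g\ge1$ is derived from a discounted record of the past,
\begin{equation}
\mu_g=\sum_{i<g}(1-\gamma)^{g-1-i}\hat\nu_i,\qquad\gamma=\frac1{20k}.
\label{eq:mu}
\end{equation}
We will show that there are fewer than $G=\lceil100k\ln(2n\kappa^2)\rceil$ completed phases. We can therefore afford two instances of merge-and-reduce over the phases, $\mathcal{M}$ with accuracy $\eta$ and $\mathcal{M}'$ with accuracy $1/2$. Shortening a stream before applying merge-and-reduce is an idea that has been used with random sampling \cite{cwz}. Algorithm~\ref{alg:main} gives the whole procedure.

\begin{algorithm}
\caption{Landmark replacement}\label{alg:main}
\begin{algorithmic}[1]
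\State Pass $\hat\nu_0$ to $\mathcal{M}$ and $\mathcal{M}'$.
\For{$g=1,2,\ldots$}
\State Let $\tilde\mu_g$ be $(1-\gamma)^{g-1}$ times the summary in $\mathcal{M}'$. Set $z=z_{\tilde\mu_g}$. Start with no items or jobs.
\While{the next point $x$ is not basic and does not raise the sum of $|z|^2$ in this phase above $1$}
\State INSERT$(x)$, and let $\hat\nu_g$ be the current items.
\EndWhile
\State Let $\hat\nu_g$ be the current items together with $x$, which has weight $1$. This completes phase $g$.
\State Pass $\hat\nu_g$ to $\mathcal{M}$ and $(1-\gamma)^{-g}\hat\nu_g$ to $\mathcal{M}'$.
\EndFor
\end{algorithmic}
\end{algorithm}

The landmarks are the basic points and the points kept by $\mathcal{M}$, $\mathcal{M}'$, and INSERT. The output at any time is the summary in $\mathcal{M}$ together with the items of the unfinished phase.

\section{Mathematical properties}

We now bound the error and the budget of Algorithm~\ref{alg:main}. The first lemma converts matrix inequalities into bounds for test functions.

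\begin{lemma}\label{lem:transfer}
Let $z=z_\mu$, let $\nu$ and $\hat\nu$ be weighted sets in $\Omega_\mu$, and let $\alpha,\xi\ge0$. Assume that
\[
\pm(\hat\nu-\nu)(zz^\top)\preceq\alpha\,\nu(zz^\top)+\xi I,\qquad \bigl|(\hat\nu-\nu)(|z|^2)\bigr|\le k\xi .
\]
Then, every test function $q$ satisfies
\[
|\hat\nu(q)-\nu(q)|\le\alpha\nu(q)+\Bigl[5\xi+\frac\alpha k\,\nu(|z|^2)\Bigr]\mu(q).
\]
\end{lemma}

\begin{proof}
Let $q=\dist^2(\cdot,F)+kf^2$ and $k'=\dim F$. Write $\dist^2(\cdot,F)=\sum_{i=1}^{p-k'}f_i^2$, where the $f_i$ are affine with orthonormal gradients. Set
\[
H=\sum_i\phi_{f_i}\phi_{f_i}^\top+k\phi_f\phi_f^\top-\lambda I .
\]
Then, $H\succeq-\lambda I$, and $q=\lambda|z|^2+z^\top Hz$ on $\Omega_\mu$. Note that $k\lambda=E(\mu)\le\mu(q)$.

We claim that $\tr|H|\le4\mu(q)$, where $|H|=(H^2)^{1/2}$. If $\lambda=0$, then $\tr|H|=\mu(q)$. If $\lambda>0$, then $H$ has order $p+1$, and the Gram matrix of the $\phi_{f_i}$ is $[\mu(f_if_j)]+\lambda I\succeq\lambda I$. Hence, $H$ has at most $k'+1$ negative eigenvalues. Moreover, $\tr H\le\mu(q)+\lambda(k-k'-1)$. It follows that
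\[
\tr|H|\le\tr H+2\lambda(k'+1)\le\mu(q)+(2k+1)\lambda\le4\mu(q).
\]

We apply the matrix inequality in the assumption to the positive and negative parts of $H$. Because $|H|\preceq H+2\lambda I$, we obtain
\[
\bigl|(\hat\nu-\nu)(z^\top Hz)\bigr|\le\alpha\,\nu(z^\top|H|z)+\xi\tr|H|\le\alpha\nu(q)+\alpha\lambda\nu(|z|^2)+4\xi\mu(q).
\]
The term $\lambda|z|^2$ contributes at most $\lambda k\xi$. Using $\lambda\le\mu(q)/k$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:reduce}
REDUCE$(\mu,\eta)$ returns an $\eta$-summary of $\mu$ with $O(k/\eta^2)$ points.
\end{corollary}

\begin{proof}
The two diagonal blocks of the conclusion of Theorem~\ref{thm:cnw} give the assumptions of Lemma~\ref{lem:transfer} with $\nu=\mu$, $\alpha=0$, and $\xi=6\zeta=\eta/5$.
\end{proof}

The next lemma is the source of the improvement over merge-and-reduce.

\begin{lemma}\label{lem:lanes}
Let $\nu$ be the points passed to INSERT so far in a phase, let $\hat\nu$ be the current items, and let $\xi=\alpha/k$. Then, the assumptions of Lemma~\ref{lem:transfer} hold, and $\hat\nu(|z|^2)\ge\nu(|z|^2)-\xi/2$. Furthermore, INSERT keeps $O(K)$ points and only uses distances among these points, the new point, and the points of $\tilde\mu_g$.
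\end{lemma}

\begin{proof}
Mergers preserve mass. The points for which no item is created have total mass at most $na_0=\xi/2$. This proves the two claims about $|z|^2$. It also shows that $(\hat\nu-\nu)(zz^\top)$ differs from $\sum_jX_j$ by at most $\xi/2$ in operator norm.

\emph{The merged mass.} Let $C=\nu(zz^\top)$ and $A=\sum_jA_j$. All levels lie in $\{0,\ldots,J-1\}$, and a merger at level $\ell$ produces an item of level $\ell+1$. Consider the sum of $(J-\ell)a\Pi$ over the current items, which is positive semidefinite. The arrival of $x$ increases it by at most $Jz(x)z(x)^\top$. Job $j$ changes it by
\[
(J-\ell-1)(A_j+X_j)-(J-\ell)A_j=Jc_jX_j-A_j.
\]
Therefore,
\begin{equation}
A\preceq JC+J\sum_jc_jX_j .
\label{eq:credit}
\end{equation}
We have $\tr X_j=0$, $\tr A_j=|I_j|$, and $\tr C\le1$. Taking the trace of Eq.~\eqref{eq:credit} yields $\sum_j|I_j|\le J$.

\emph{The schedule.} Every job thus starts no later than $J/K$. Its length is less than $2J/K$, so that all the intervals lie in $[0,T]$ with $T=3J/K$. The smallest finishing time never decreases. Hence, a job that is not the last one on its lane ends no later than the current $\tau_0$. The change in $\Psi$ in line~\ref{line:choice} therefore depends only on the new job and the last jobs on the lanes, and it is determined by the inner products of their vectors $z(x)$. There are at most $K/J$ settled items, $J$ unsettled items, and $2K$ points of last jobs. This proves the last statement.

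\emph{The potential does not increase.} Suppose that we chose $\Pi^*=\Pi$ with probability $a/(a+a')$ and $\Pi^*=\Pi'$ otherwise. Let $V=A_j/|I_j|$ and $U=X_j/|I_j|=\Pi^*-V$. Then, $-I\preceq U\preceq I$, $\mathbb{E}U=0$, and $\mathbb{E}U^2=V-V^2\preceq V$. Because $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\mathbb{E}e^{\theta cU}\preceq I+\theta^2V\preceq e^{\theta^2V}\quad\text{for }|c|\le1 .
\]
Lieb's concavity theorem implies $\mathbb{E}\tr e^{M+Z}\le\tr e^{M+\log\mathbb{E}e^Z}$ for a fixed symmetric matrix $M$ and a random symmetric matrix $Z$ \cite{tropp}. The matrix logarithm and the trace of the exponential are monotone. Thus, $\mathbb{E}\tr e^{Y+\theta cU-\theta^2V}\le\tr e^Y$ for every symmetric $Y$. Summing over $i$ and integrating over $I_j$, we find that one of the two choices does not increase $\Psi$. Consequently, $\Psi\le0$ at all times.

\emph{The error.} As in \cite{hkz}, we use the function $\varphi(y)=e^y-1-y$, which satisfies $\varphi(y)\ge\max\{0,e^y/2-1\}$. Equation~\eqref{eq:Psi} gives
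\[
\sum_{i=1}^3\int_0^T\tr\varphi(Y_\tau^{(i)})\,d\tau=\Psi+3\theta^2\sum_j|I_j|\le sT,\qquad\text{where } s=\theta^2K .
\]
Fix $i$, and let $y_\tau$ be the largest eigenvalue of $Y^{(i)}_\tau$. The average of $e^{y_\tau}$ over $[0,T]$ is at most $2+2s$. By Jensen's inequality, the average of $y_\tau$ is at most $\ln(2+2s)$. Integrating $Y_\tau^{(i)}\preceq y_\tau I$ and dividing by $\theta$, we obtain
\begin{equation}
\sum_jc_j^{(i)}X_j\preceq\theta A+\beta I,\qquad\beta=\frac{T\ln(2+2s)}{\theta}=\frac{3\alpha\ln(2+2s)}{2s}\le\frac\xi4 .
\label{eq:three}
\end{equation}
The last inequality holds because $s\ge60k\ln(2k)$ implies $s\ge6k\ln(2+2s)$. We substitute Eq.~\eqref{eq:three} with $i=3$ into Eq.~\eqref{eq:credit} and use $J\theta\le1/2$ to obtain $A\preceq2JC+2J\beta I$. Then, Eq.~\eqref{eq:three} with $i=1,2$ yields
\[
\pm\sum_jX_j\preceq\alpha C+(1+\alpha)\beta I\preceq\alpha C+\frac\xi2I .
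\]
Together with the first paragraph, this proves the matrix inequality.
\end{proof}

To count the phases, we use a sum of squared volumes, as in the analysis of volume sampling \cite{dv,gs}. Let $s_r(\Sigma)$ be the $r$th elementary symmetric polynomial of the eigenvalues of $\Sigma$. Let $\mathrm{vol}(S)$ be the $r$-dimensional volume of the simplex whose $r+1$ vertices are indexed by $S$. We define
\begin{equation}
Z_r(\mu)=Ws_r(\Sigma)=\sum_{|S|=r+1}\bigl[r!\,\mathrm{vol}(S)\bigr]^2\prod_{j\in S}w_j .
\label{eq:Z}
\end{equation}
To see the equality, apply the Cauchy--Binet formula to the left-hand side of
\[
\det\Bigl(\sum_jw_j(1,x_j)(1,x_j)^\top+u\,(0\oplus I)\Bigr)=W\det(\Sigma+uI)
\]
and compare the coefficients of $u^{p-r}$.

\begin{lemma}\label{lem:growth}
Let $r=\min\{2k,\operatorname{rank}\Sigma\}$, where $\Sigma$ belongs to $\mu$. Let $\nu$ be a weighted set, which we assume to lie in the affine hull of $\mu$ if $r<2k$. Then,
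\[
Z_r(\mu+\nu)\ge\bigl[1+\nu(|z_\mu|^2)\bigr]Z_r(\mu).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:Z}, $Z_r$ is a polynomial in the weights with nonnegative coefficients. It therefore suffices to show that its logarithmic derivative at $\mu$, with respect to the weight of a point $x$ of $\nu$, is at least $|z_\mu(x)|^2$. The case $r=0$ is immediate. Otherwise, adding weight $w$ at $x$ adds $\frac{Ww}{W+w}(x-\bar x)(x-\bar x)^\top$ to $\Sigma$. The derivative is thus equal to
\[
\frac1W+\sum_i\langle x-\bar x,v_i\rangle^2\,\frac{s_{r-1}^{(i)}}{s_r(\Sigma)},
\]
where the $v_i$ are orthonormal eigenvectors of $\Sigma$, and the superscript $(i)$ indicates that $\lambda_i$ is replaced by $0$. We have $s_r(\Sigma)=\lambda_is^{(i)}_{r-1}+s_r^{(i)}$. It remains to show that $s_r^{(i)}\le\lambda s^{(i)}_{r-1}$ for every $i$ that contributes. If $r<2k$, only $i\le r$ contributes, and $s_r^{(i)}=0$. If $r=2k$, every monomial of $s_r^{(i)}$ contains at least $k$ indices larger than $k$, so that $ks_r^{(i)}\le\bigl(\sum_{j>k}\lambda_j\bigr)s_{r-1}^{(i)}$.
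\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\eta\le1/3$ and $n\ge k/\eta$. On every stream of condition number at most $\kappa$, the output of Algorithm~\ref{alg:main} after each arrival is a $3\eta$-summary of the points that have arrived. The algorithm obeys Definition~\ref{def:model} with
\[
m=O\left(\frac{k}{\eta^2}\Bigl[\log(2k)\log^2n+(\log\log\kappa)^3\Bigr]\right).
\]
\end{theorem}

\begin{proof}
Until $\mathcal{M}$ and $\mathcal{M}'$ have received more than $G$ sets, $\tilde\mu_g$ is a $1/2$-summary of $\mu_g$. We argue up to that point and then show that it is never reached.

The map $z$ is defined at every nonbasic point of phase $g$. Indeed, if $E(\tilde\mu_g)=0$, then $E(\mu_g)=0$, and the two sets have the same affine hull by Eq.~\eqref{eq:Q}. This hull has dimension at most $k$ and contains all the earlier basic points. A point outside it would be basic.

Lemmas~\ref{lem:transfer} and \ref{lem:lanes} apply to each phase $g\ge1$, whether or not it is complete. The point that completes a phase contributes no error. Hence,
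\[
|\hat\nu_g(q)-\nu_g(q)|\le\alpha\nu_g(q)+\frac{6\alpha}{k}\tilde\mu_g(q)\le\alpha\nu_g(q)+\frac{9\alpha}k\mu_g(q).
\]
Let $\nu=\sum_g\nu_g$ and $\hat\nu=\sum_g\hat\nu_g$. Equation~\eqref{eq:mu} implies $\sum_g\mu_g(q)\le20k\,\hat\nu(q)$. Therefore,
\[
|\hat\nu(q)-\nu(q)|\le\alpha\nu(q)+180\alpha\hat\nu(q),\qquad\text{and so}\qquad
|\hat\nu(q)-\nu(q)|\le\frac{181\alpha}{1-180\alpha}\nu(q)\le\eta\nu(q).
\]
The output is an $\eta$-summary of $\hat\nu$, and thus a $3\eta$-summary of $\nu$. It also follows that every $\mu_g$ has total weight at most $2n$.

Next, we count the phases. Let $h=\max_{i,j}|x_i-x_j|/\kappa$, and let $r_g+1$ be the number of basic points before phase $g$. Then, $r_g$ is the value of $r$ in Lemma~\ref{lem:growth} for $\mu_g$. Set $\Phi_g=Z_{r_g}(\mu_g)/h^{2r_g}$, with $h^0=1$. We have $\Phi_1=1$, and Eq.~\eqref{eq:Z} gives $\Phi_g\le(2n\kappa^2)^{2k+1}$. The weights satisfy $\mu_{g+1}\ge(1-\gamma)(\mu_g+\hat\nu_g)$, and $(1-\gamma)^{2k+1}\ge0.85$. There are two cases.

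If a basic point completes phase $g$, then that point has weight $1$ and is at distance at least $h$ from the hull of $\mu_g$. Equation~\eqref{eq:Z} gives $Z_{r_g+1}(\mu_g+\hat\nu_g)\ge h^2Z_{r_g}(\mu_g)$, so that $\Phi_{g+1}\ge0.85\,\Phi_g$. This happens at most $2k$ times.

Otherwise, $\nu_g(|z|^2)>1$, and hence $\hat\nu_g(|z|^2)\ge1/2$. Equations~\eqref{eq:Q} and \eqref{eq:z} imply $|z|^2\le2|z_{\mu_g}|^2$. By Lemma~\ref{lem:growth}, $\Phi_{g+1}\ge0.85\cdot1.25\,\Phi_g\ge1.06\,\Phi_g$.

Thus, if phase $g$ is completed, then $1.06^{g-2k}\,0.85^{2k}\le(2n\kappa^2)^{2k+1}$. This yields $g\le8k+52k\ln(2n\kappa^2)<G-1$, as required.

Finally, Lemma~\ref{lem:lanes} and Eq.~\eqref{eq:mr} give $m=O(K+k\eta^{-2}\log^3G)$. The stated bound follows from $J=O(\log n)$ and $k\le n$.
\end{proof}

In summary, the algorithm needs one logarithm of $n$ fewer than merge-and-reduce. Each arrival costs a number of arithmetic operations, exponentials, and eigendecompositions of order $O(m)$ that is polynomial in $m$.

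\section{Weighted landmark multidimensional scaling}

\subsection{Embedding map}

Suppose that the landmarks carry weights $w_j$. Let $\Delta$ be the matrix of their squared distances, and let $\delta_x$ be the vector of their squared distances to $x$. Set $\pi=(w_j/W)_j$ and $D_w=\mathrm{diag}(\sqrt{w_j})$. Denote by $(\lambda_i,v_i)$ the leading positive eigenvalues and the corresponding unit eigenvectors of
\[
-\tfrac12D_w(I-\mathbf{1}\pi^\top)\Delta(I-\pi\mathbf{1}^\top)D_w .
\]
The $i$th coordinate of $x$, for $i\le k$, is
\[
\psi_i(x)=-\frac{1}{2\sqrt{\lambda_i}}\,v_i^\top D_w(\delta_x-\Delta\pi).
\]
For equal weights, this is the LMDS \cite{desilva}. In general, $\psi(x)$ gives the coordinates of the orthogonal projection of $x$ onto the best-fitting $k$-flat of the weighted landmarks.

\subsection{Accuracy of the embedding}

Let $\Sigma_t$ be the matrix $\Sigma$ of $x_1,\ldots,x_t$ with unit weights. For an orthogonal projector $P$, we define the loss
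\[
\mathcal{E}_t(P)=\tr\bigl[(I-P)\Sigma_t\bigr]=\frac1t\sum_{i<j\le t}\Bigl[|x_i-x_j|^2-|Px_i-Px_j|^2\Bigr].
\]
Its minimum over projectors of rank at most $k$, denoted by $\mathcal{E}_t^*$, is attained by the classical MDS of all $t$ points. The normalized stress $\sigma$ \cite{borg}, which is the criterion used in \cite{tm}, satisfies
\begin{equation}
1-\sqrt{\frac{\tr(P\Sigma_t)}{\tr\Sigma_t}}\;\le\;
\sigma:=\sqrt{\frac{\sum_{i<j}\bigl(|x_i-x_j|-|Px_i-Px_j|\bigr)^2}{\sum_{i<j}|x_i-x_j|^2}}
\;\le\;\sqrt{\frac{\mathcal{E}_t(P)}{\tr\Sigma_t}} .
\label{eq:stress}
\end{equation}
The left inequality is the triangle inequality. The right one follows from $(a-b)^2\le a^2-b^2$ for $0\le b\le a$.

A \emph{landmark projector} at time $t$ is an orthogonal projector of rank at most $k$ whose range lies in the span of the vectors $x_i-x_j$ with $i,j\in L_t$. An algorithm specifies it by the coefficients of a spanning set of its range. We call an algorithm \emph{$\varepsilon$-accurate} if, at every $t$, it outputs a landmark projector $P$ with $\mathcal{E}_t(P)\le(1+\varepsilon)\mathcal{E}_t^*$. We call it \emph{weakly $\varepsilon$-accurate} if such a landmark projector merely exists at every $t$. The weak notion is the one used in column subset selection, where the data may be read again to find $P$.

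\begin{corollary}\label{cor:lmds}
Let $0<\varepsilon\le1$, and consider streams of condition number at most $\kappa$, where $\log\log\kappa=O(\log^{2/3}n)$.
\begin{enumerate}
\item[(i)] There is an $\varepsilon$-accurate algorithm with $m=O\bigl(k\varepsilon^{-2}\log(2k)\log^2n\bigr)$.
\item[(ii)] There is a weakly $\varepsilon$-accurate algorithm with $m=O\bigl(k\varepsilon^{-1}\log(2k/\varepsilon)\log^2n\bigr)$. Here, the condition number is defined with $k'=\lceil2k/\varepsilon\rceil$ in place of $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $n$ is too small for Theorem~\ref{thm:upper} to apply, all the points fit in the budget.

(i) Take $\eta=\varepsilon/9$, and apply the weighted LMDS to the summary. The test functions with $f=0$ show that its best-fitting flat is optimal for the data up to a factor $(1+3\eta)/(1-3\eta)\le1+\varepsilon$. The loss of the associated projector is at most the sum of squared distances to this flat.

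(ii) Maintain a $1/2$-summary $\hat\nu$ of the data $\nu$, with $k'$ in place of $k$. Let $P_L$ project onto the span of the differences of landmarks, and let $u$ be a unit vector with $P_Lu=0$. Let $f$ have gradient $u$ and vanish on the landmarks. Let $F$ be an optimal $k'$-flat for $\nu$, with cost $E'\le\mathcal{E}_t^*$. For $q=\dist^2(\cdot,F)+k'f^2$, we obtain
\[
E'+k'\nu(f^2)\le2\hat\nu(q)=2\hat\nu\bigl(\dist^2(\cdot,F)\bigr)\le3E' .
\]
Hence, $u^\top\Sigma_tu\le\nu(f^2)\le\varepsilon\mathcal{E}_t^*/k$. Let $X$ have the centered data as columns, let $P^*$ project onto the $k$ leading eigenvectors of $\Sigma_t$, and let $P$ project onto the range of $P_LP^*$. Because $(I-P^*)\Sigma_tP^*=0$,
\[
\mathcal{E}_t(P)\le\|X-P_LP^*X\|_F^2=\mathcal{E}_t^*+\tr\bigl[(I-P_L)P^*\Sigma_tP^*(I-P_L)\bigr].
\]
The last matrix has rank at most $k$, and its eigenvalues are at most $\varepsilon\mathcal{E}^*_t/k$.
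\end{proof}

\section{Necessary number of landmarks}

In this section, we prove lower bounds for all algorithms that obey Definition~\ref{def:model}. We run the algorithm on one fixed stream and record when it discards each point. We then fold the stream by reflections that the algorithm cannot detect, so that the data acquire a common direction that is absent from the final landmarks. Indistinguishable streams also underlie the lower bound for quantiles \cite{cv}, and gluing configurations along shared points is familiar from the completion of partial Gram matrices \cite{gjsw}.

Fix integers $b\ge2$ and $D\ge1$ and real numbers $R>0$ and $\Gamma\ge0$. Let $N=b^D$. A \emph{block} is an interval $v=\{jb^i+1,\ldots,(j+1)b^i\}\subseteq\{1,\ldots,N\}$ with $1\le i\le D$. Its \emph{head}, $v^\circ$, is obtained by removing its last $|v|/b$ elements. Each $t$ lies in $D$ blocks and, on average over $t$, in $(1-1/b)D$ heads. For $c=1,\ldots,k$, we take vectors $g_c$, $e_c^*$, $e_{c,t}$, and $e_{c,v}$, all of them orthonormal, and set
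\[
y_{c,t}=\sqrt R\,e_{c,t}+\sum_{v:\,t\in v^\circ}e_{c,v}.
\]
Let $\mathcal{H}_c$ be the span of $e_c^*$, the $e_{c,t}$, and the $e_{c,v}$. The \emph{reference stream} begins with an arbitrary prefix orthogonal to all these vectors. It continues with $N$ rounds, where round $t$ consists of the $2k$ points $\pm(\Gamma g_c+y_{c,t})$.

\begin{lemma}\label{lem:fold}
Consider any algorithm with budget $m$, and let $0<\rho<1$. There are $y'_{c,t}\in\mathcal{H}_c$ with $|y'_{c,t}|=|y_{c,t}|$ that have the following properties.
\begin{enumerate}
\item[(i)] If every $y_{c,t}$ in the reference stream is replaced by $y'_{c,t}$, then all the landmarks after round $N$ are orthogonal to $e_1^*,\ldots,e_k^*$.
\item[(ii)] The average $\bar a$ of $a_{c,t}=\langle y'_{c,t},e_c^*\rangle$ over all $(c,t)$ satisfies
\[
\bar a\ge\frac{(1-1/b-\rho)D-\log_2(2+2m/k)}{\Theta},\qquad\text{where }\Theta=\sqrt{D+\frac{6bm}{\rho kR}} .
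\]
\end{enumerate}
\end{lemma}

\begin{proof}
Run the algorithm on the reference stream. We say that $(c,j)$ is \emph{held} after round $t$ if one of its two points is then a landmark. The rounds $t\le N$ after which it is held form an interval starting at $j$, possibly empty. Let $T_{c,j}$ be their number, so that
\begin{equation}
\sum_{c,j}T_{c,j}\le mN .
\label{eq:life}
\end{equation}
We now fix $c$ and omit it from the notation. Let $S_v$ be the set of $j\in v^\circ$ that are held after the last round of $v$. Note that $j\in S_v$ implies $|v|\le bT_j$. Define
\begin{equation}
d_v=e_v-\frac1{\sqrt R}\sum_{j\in S_v}e_j,\qquad\text{so that}\qquad
\langle d_v,y_j\rangle=\begin{cases}1,&j\in v^\circ\setminus S_v,\\0,&\text{otherwise.}\end{cases}
\label{eq:dv}
\end{equation}
The inner products among the $d_v$ are nonnegative. Call $v$ \emph{admissible} if $|\sum_{v'\supseteq v}d_{v'}|\le\Theta$. Every block containing an admissible block is admissible. Let $u_t$ be the sum of $d_v$ over the admissible blocks containing $t$, and let $u_{N+1}=0$. Then, $|u_t|\le\Theta$, and
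\[
p_t=u_t/\Theta+\sqrt{1-|u_t|^2/\Theta^2}\;e^*
\]
is a unit vector.

Suppose that $j$ is held after round $t$. The vector $u_{t+1}-u_t$ is a combination of the $d_v$ for which $v$ ends at $t$ or begins at $t+1$. In the former case, $j\in v^\circ$ implies $j\in S_v$. In the latter case, $j\notin v$. By Eq.~\eqref{eq:dv}, $y_j$ is therefore orthogonal to $p_{t+1}-p_t$. Let $O_t$ be the reflection of $\mathcal{H}_c$ in the hyperplane orthogonal to $p_{t+1}-p_t$, or the identity if $p_{t+1}=p_t$. It maps $p_t$ to $p_{t+1}$ and fixes every $y_j$ that is held after round $t$. We define
\[
U_t=O_NO_{N-1}\cdots O_t,\qquad U_{N+1}=I,\qquad y_t'=U_ty_t .
\]
If $j$ is held after round $t-1$, then $O_j,\ldots,O_{t-1}$ fix $y_j$, so that $y_j'=U_ty_j$.

Consider the orthogonal map that acts as the respective $U_t$ on each $\mathcal{H}_c$ and as the identity elsewhere. It sends the points of round $t$, and all the landmarks at the start of that round, to their modified versions. By induction over the arrivals, the algorithm receives the same distances and makes the same decisions on both streams. If $j$ is held after round $N$, then $y'_j=y_j$, which is orthogonal to $e^*$. This proves (i).

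Because $U_tp_t=p_{N+1}=e^*$, we have $a_{c,t}=\langle u_t,y_t\rangle/\Theta\ge0$. Let $M_t(j)$ be the number of blocks $v\ni t$ with $j\in S_v$. Then,
\begin{equation}
\Bigl|\sum_{v\ni t}d_v\Bigr|^2=D+\frac1R\sum_jM_t(j)^2 .
\label{eq:energy}
\end{equation}
For a fixed $j$, the blocks with $j\in S_v$ form a chain $v_1\supset v_2\supset\cdots$, where $|v_i|\le2^{1-i}bT_j$. Hence,
\[
\sum_tM_t(j)^2=\sum_i(2i-1)|v_i|\le6bT_j .
\]
By Eq.~\eqref{eq:life}, the average of $\sum_jM_t(j)^2$ over $(c,t)$ is at most $6bm/k$. Equation~\eqref{eq:energy} and Markov's inequality imply that, for all but a fraction $\rho$ of the pairs $(c,t)$, every block containing $t$ is admissible. For these pairs, Eq.~\eqref{eq:dv} shows that $\langle u_t,y_t\rangle$ is the number of heads containing $t$ minus $M_t(t)$. For the other pairs, it is smaller than this quantity by at most $D$.

Finally, a block of size $b^i$ with $t\in S_v$ satisfies $b^{i-1}\le T_t$, so that $M_t(t)\le\log_2(2+2T_t)$. By concavity and Eq.~\eqref{eq:life}, the average of $M_t(t)$ is at most $\log_2(2+2m/k)$. This proves (ii).
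\end{proof}

We first use the lemma to show that the embedding can fail completely.

\begin{theorem}\label{thm:collapse}
For every $0<\delta<1$, there is $c_\delta>0$ such that the following holds for all sufficiently large $n$. For any algorithm with budget $m\le c_\delta\log^2n$, there is a stream of $n$ points on which the one-dimensional classical MDS has $\sigma\le\delta$, whereas every landmark projector at time $n$, of any rank, has $\sigma\ge1-\delta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:fold} with no prefix and
\[
k=1,\quad\Gamma=0,\quad b=\lceil7/\delta^2\rceil,\quad D=\lfloor\log_b(n/2)\rfloor,\quad R=D/b,\quad\rho=1/b .
\]
Append copies of the origin to obtain $n$ points. For a suitable $c_\delta$ and large $n$, we have $m\le D^2/(6b^4)$ and $\log_2(2+2m)\le D/b$. Then, $\Theta^2\le(1+1/b)D$, and
\[
\bar a^2\ge\frac{(1-3/b)^2}{1+1/b}\,D\ge(1-7/b)D\ge(1-\delta^2)D .
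\]
The data have mean zero, and the average of $|y'_{1,t}|^2$ is $R+(1-1/b)D=D$. Thus, the direction $e_1^*$ carries at least a fraction $1-\delta^2$ of $\tr\Sigma_n$. All the final landmarks are orthogonal to $e_1^*$. Both claims now follow from Eq.~\eqref{eq:stress}.
\end{proof}

Next, we obtain the dependence on $k$ and $\varepsilon$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$, $0<\varepsilon\le10^{-3}$, and $n\ge(k/\varepsilon)^{64}$.
\begin{enumerate}
\item[(i)] Every $\varepsilon$-accurate algorithm has $m\ge c_0k\varepsilon^{-2}\log^2n$.
\item[(ii)] Every weakly $\varepsilon$-accurate algorithm has $m\ge c_0k\varepsilon^{-1}\log^2n$.
\end{enumerate}
These bounds hold even if accuracy is required only at time $n$, and only on streams whose condition number, in either sense of Corollary~\ref{cor:lmds}, is at most $n$.
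\end{theorem}

\begin{proof}
Let $D=\lfloor\log_2(n/(6k))\rfloor\ge\frac12\log_2n$. If $\log_2(2+2m/k)>D/8$, then $m/k\ge n^{1/16}/4\ge\varepsilon^{-2}n^{1/32}/4$, and both claims hold. We therefore assume the opposite inequality.

Apply Lemma~\ref{lem:fold} with $b=2$, $R=D$, $\rho=1/8$, and $\Gamma=\sqrt{2D}$. As the prefix, use $\pm o_1,\ldots,\pm o_N$, where the $o_i$ are additional orthonormal vectors. We have $|y'_{c,t}|\le\Gamma$, $\Theta^2=D+96m/(kD)$, and $\bar a\ge D/(4\Theta)$. Hence, $\omega=\bar a/\Gamma$ is positive and satisfies
\begin{equation}
\omega^2\ge\frac{1}{32\,[1+96m/(kD^2)]}.
\label{eq:omega}
\end{equation}

Write $y'_{c,t}=a_{c,t}e_c^*+r_{c,t}$, and let $\bar r_c$ be the average of $r_{c,t}$ over $t$. After round $N$, append the points $\pm\sqrt N(\Gamma g_c-\bar r_c)$ for each $c$. For part (i) only, also append $\pm(2N\Gamma^2-\sum_ta_{c,t}^2)^{1/2}e_c^*$ for each $c$. There are now at most $6kN\le n$ points, and we pad the stream with copies of the origin. We call the result the plus stream. The minus stream is obtained by changing the sign of every $a_{c,t}$ in the $N$ rounds. Both streams have diameter at most $4\sqrt{ND}\le n$. Their basic points belong to the prefix, because $2\lceil2k/\varepsilon\rceil\le N$. Their condition numbers are thus at most $n$.

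Both streams have mean zero. Let $\Sigma^+$ and $\Sigma^-$ be their matrices $\Sigma_n$, let $\bar\Sigma=(\Sigma^++\Sigma^-)/2$, and let $\Lambda=4N\Gamma^2$. The averaging removes all the entries that couple $e_c^*$ to another direction. The appended points remove those that couple $g_c$ to the $r_{c,t}$. Consequently, $\bar\Sigma$ is block diagonal with the following blocks:
\begin{itemize}
\item the eigenvalue $\Lambda$ on each $g_c$;
\item an eigenvalue at most $\Lambda$ on each $e_c^*$, which equals $\Lambda$ in part (i);
\item a block of trace at most $\Lambda$ on the span of the $r_{c,t}$, for each $c$;
\item the eigenvalue $2$ on each $o_i$.
\end{itemize}
Therefore, $\bar\Sigma\preceq\Lambda I$ and $\tr\Sigma^\pm=\tr\bar\Sigma\le4k\Lambda$. Moreover,
\begin{equation}
\Sigma^\pm g_c=\Lambda g_c\pm\frac{\Lambda\omega_c}2e_c^*,\qquad\text{where }\omega_c=\frac1{N\Gamma}\sum_ta_{c,t},
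\label{eq:cross}
\end{equation}
and $\omega$ is the average of the $\omega_c$. Projecting onto $g_1,\ldots,g_k$ shows that $\mathcal{E}_n^*\le3k\Lambda$ for both streams.

(i) Up to the end of round $N$, the two streams are mirror images of each other. By Lemma~\ref{lem:fold}(i), the landmarks at that time are the same points in both streams. All the later points are also the same. Hence, the algorithm outputs the same projector $P$ on both streams. Because $\tr(P\bar\Sigma)\le k\Lambda$, one of the two signs satisfies $\tr(P\Sigma^\pm)\le k\Lambda$. For this sign, Eq.~\eqref{eq:cross} shows that the projector $P'$ onto the $k$ vectors $(g_c\pm e_c^*)/\sqrt2$ has $\tr(P'\Sigma^\pm)=k\Lambda(1+\omega/2)$. Thus,
\[
\frac{k\Lambda\omega}{2}\le\mathcal{E}_n(P)-\mathcal{E}_n^*\le3\varepsilon k\Lambda,
\]
which gives $\omega^2\le36\varepsilon^2$.

(ii) On the plus stream, all the final landmarks are orthogonal to every $e_c^*$. Any landmark projector therefore has $\tr(P\Sigma^+)=\tr(P\bar\Sigma)\le k\Lambda$. For each $c$, the span of $g_c$ and $\mathcal{H}_c$ is invariant under $\Sigma^+$. By Eq.~\eqref{eq:cross}, the largest eigenvalue on this span is at least
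\[
\frac{|\Sigma^+g_c|^2}{g_c^\top\Sigma^+g_c}=\Lambda\Bigl(1+\frac{\omega_c^2}4\Bigr).
\]
The $k$ largest eigenvalues of $\Sigma^+$ thus sum to at least $k\Lambda(1+\omega^2/4)$. As in (i), this gives $\omega^2\le12\varepsilon$.

In both cases, $\omega^2\le1/64$. Equation~\eqref{eq:omega} then yields $m\ge kD^2/(6144\,\omega^2)$, and the two claims follow.
\end{proof}

In sum, Corollary~\ref{cor:lmds}(i) and Theorem~\ref{thm:lower}(i) establish Eq.~\eqref{eq:main}. For every fixed embedding dimension, the optimal budget is $\Theta(\varepsilon^{-2}\log^2n)$.

\section{Discussion}

We determined how the number of landmarks must grow with the length of the stream when landmarks are replaced deterministically and discarded points cannot be measured again. The two proofs give the same explanation of $\log^2n$. A data point is represented in turn by landmarks on $\log n$ time scales, and each change of representation can bias it by an amount of order $m^{-1/2}$. Lemma~\ref{lem:fold} shows that these biases can be aligned without being observed. Lemma~\ref{lem:lanes} shows that all the time scales can share the same $m$ landmarks, so that nothing worse needs to happen. Because kernel evaluations define Euclidean distances, the results also apply to kernel principal component analysis with the Nystr\"om method, when the kernel is an arbitrary positive semidefinite one.

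The lower bounds rely on both restrictions in Definition~\ref{def:model}. They do not apply to randomized algorithms on a stream fixed in advance, because the folding uses the future decisions of the algorithm. Nor do they apply to algorithms that can consult coordinates or discarded points, such as those of \cite{liberty,tm}. They show that a method with a fixed number of landmarks needs one of these additional resources if it is to have a worst-case guarantee.

Several questions remain. Our bounds differ by a factor $\log(2k)$, or $\log(2k/\varepsilon)$ for weak accuracy, which comes from the matrix exponential in Eq.~\eqref{eq:Psi}. We do not know whether the term $(\log\log\kappa)^3$ in Theorem~\ref{thm:upper} is needed for extremely ill-conditioned streams. The upper bound assumes Euclidean distances, and its extension to general metrics is open. Finally, our constants are large, and we have not carried out numerical experiments. Whether retaining zero-weight landmarks improves embeddings at practical values of $m$ deserves a separate study.

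\end{document}
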